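\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Eall}{\mathcal{E}_{\mathrm{all}}}
\newcommand{\Esplit}{\mathcal{E}_{\mathrm{split}}}

\title{Optimal certificates for Hamiltonian algorithms\\ and the price of sample splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
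The paper determines, up to absolute constants, how closely a certified risk can approach the true risk of a Hamiltonian algorithm with bounded differences, both for arbitrary certificates and for those based on sample splitting. The two rates differ polynomially: in one example an in-sample bound certifies a risk of order $1/n$, while no test-set bound, and no PAC-Bayes bound evaluated on held-out data, gets below order $1/\sqrt{n}$. There is also a polynomial gap for Gaussian randomizations of stable algorithms, but none for the Gibbs algorithm at high temperature.
\end{abstract}

\section{Introduction}

A learner receives a sample $\bX=(X_1,\dots,X_n)\sim\mu^n$ and picks a function $h:\cX\to[0,1]$ from a loss class $\cH$. Along with $h$ it should report a number $U$ which, whatever $\mu$ may be, bounds the risk $L(h)=\E[h(X)]$ with probability at least $1-\delta$. Write $\hat L(h,\bX)$ for the empirical risk and
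\[
\ell=\frac{\ln(1/\delta)}{n}.
\]
Suppose that $h$ is drawn from $dQ_\bX(h)\propto e^{H(h,\bX)}d\pi(h)$, and that replacing one data point changes the Hamiltonian $H$ by at most $c$. Maurer \cite[Theorem 3.4 and Corollary 3.7]{Mau24} shows that one may then take
\begin{equation}\label{eq:source}
U=\hat L+c+\sqrt{\ell/2}\qquad\text{or}\qquad U=\hat L+O\Big(\sqrt{\hat L\,(c^2+\ell)}+c^2+\ell\Big).
\end{equation}
These bounds are \emph{in-sample}: every data point serves both for training and for certification. We ask whether any other use of the data can improve on them, and whether the same could have been achieved by holding out part of the sample. In both questions the competitor knows $Q$, has unlimited computing power, and may return another member of $\cH$.

The second question concerns a central motivation of \cite{Mau24}. The usual alternatives to \eqref{eq:source} are the test-set bound \cite{Lan05} and PAC-Bayes bounds whose prior is trained on one part of the sample and which are evaluated on the other \cite{APS06,PRSS21}. Dziugaite et al.\ \cite{DHGAR21} prove that such priors can beat the best distribution-dependent prior. PAC-Bayes and test-set bounds are compared in \cite{FBBT21} and, experimentally, in \cite{LTR26}. In-sample bounds are pursued in the expectation that splitting wastes data. They have been derived from differential privacy \cite{DR18,LCZ26} and from stability \cite{RPSSS18}, and privacy has also been used to avoid splitting in conformal prediction \cite{CA26}. We know of no earlier result showing that these bounds achieve a rate which splitting cannot, and of none which limits their possible advantage.

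As to the first question, the generalization gap of a private algorithm is known to be of the order of its privacy parameter in the worst case \cite{BNSSSU16}. This does not rule out a certificate which detects overfitting and charges for it only when it occurs, and for the Gibbs algorithm there are now bounds which do adapt to the sample \cite{Mau25,MMP25}. Gastpar et al.\ \cite{GNSW24} exclude tight data-dependent bounds for certain unstable algorithms, and Li and Long \cite{LL26} give lower bounds for certificates after selection from a finite family. Here the algorithm is very stable, and we need the exact dependence on $c$.

Let $r$ be a bound on the expected risk of $Q$. The results are as follows.
\begin{itemize}
\item The least amount by which a certificate must exceed the risk of $Q$ is, in the worst case, of order $cr+\sqrt{r\ell}+\ell$. So the first bound in \eqref{eq:source} is optimal among all certificates. In the second the contribution $c\sqrt r+c^2$ can be reduced to $cr$ and no further, even for the Gibbs algorithm.
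\item For certificates based on sample splitting the optimal order is obtained by replacing $\ell$ with $\max\{\ell,\sqrt{c\ell}\}$. This is the main result. The lower bound holds for every size of the split, every prior and posterior, and every PAC-Bayes inequality which is monotone in the KL-divergence. A test-set bound attains it.
\item For Gaussian randomizations of stable algorithms, in the range treated in \cite{Mau24}, splitting can turn $\ell$ into $\ell^{2/3}$, and this is again exact. For the Gibbs algorithm with inverse temperature at most $n/64$ it costs only a constant factor.
\end{itemize}

\section{Notation and Preliminaries}

We keep the notation of \cite{Mau24} and quote its results by their numbers in the arXiv version of May 2024. $\cP(\cH)$ denotes the probability measures on $\cH$, and $L(P)$, $\hat L(P,\bx)$ are the averages of $L(h)$, $\hat L(h,\bx)$ over $h\sim P$. All maps are assumed measurable, and $[m]=\{1,\dots,m\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, which we do not optimize. Unless stated otherwise
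\[
0<\delta\le 1/16,\qquad \ell\le1,\qquad 0<c\le1,\qquad 1/n\le r\le1 .
\]

If a probability $\Pr$ has a density $\Gamma$ with respect to $\Pr'$, the Cauchy-Schwarz inequality gives for every event $F$
\begin{equation}\label{eq:cs}
\Pr(F)\le\sqrt{\E'[\Gamma^2]\,{\Pr}'(F)}\qquad\text{and}\qquad \Pr(F)\le{\Pr}'(F)+\sqrt{\operatorname{Var}'(\Gamma)} .
\end{equation}
For $p\in[0,1/4]$ and $s\in(0,1]$ let $\gamma=\gamma(p,s)=\max\{\sqrt{ps}/4,\,s/16\}$. Then $p+\gamma\le1/2$ and $\gamma^2/(p+\gamma)\le s/16$. So the density of a bit with mean $p$, with respect to a bit with mean $p+\gamma$, has second moment
\begin{equation}\label{eq:bit}
1+\frac{\gamma^2}{(p+\gamma)(1-p-\gamma)}\le e^{s/8}.
\end{equation}
Note also that $\gamma(r/4,s)\ge(\sqrt{rs}+s)/24$.

\subsection{Hamiltonian algorithms}

An algorithm $Q:\bx\in\cX^n\mapsto Q_\bx\in\cP(\cH)$ has \emph{differences bounded by $c$} if $dQ_\bx(h)\propto e^{H(h,\bx)}d\pi(h)$ for a fixed measure $\pi$, where $|H(h,\bx)-H(h,\bx')|\le c$ whenever $\bx$ and $\bx'$ differ in one entry. The normalized density then changes by at most a factor $e^{2c}$ (\cite{MT07}, \cite[Lemma 3.3]{Mau24}). We write $r_\mu=\E[L(Q_\bX)]$ for the expected risk, and for $\alpha\ge1$
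\[
G_\alpha(h,\bx)=\Big(\sqrt{L(h)}/\alpha-\sqrt{\hat L(h,\bx)}\Big)_+ .
\]

\begin{lemma}\label{lem:tail}
(Proof in Section \ref{app:tail}) Let $n\ge1$ and $c\ge0$ be arbitrary, let $Q$ have differences bounded by $c$, and draw $\bX\sim\mu^n$ and $h\sim Q_\bX$. Then

(i) $e^{-2c}r_\mu\le\E[h(X_i)]\le e^{2c}r_\mu$ for every $i\in[n]$.

(ii) $\Pr\{nG_{e^c}(h,\bX)^2>t\}\le e^{-t}$ for every $t>0$.

(iii) The number $U=e^{2c}\big(\sqrt{\hat L(h,\bX)}+\sqrt\ell\big)^2$ satisfies $\Pr\{L(h)>U\}\le\delta$ and
\[
\E[\max\{U,L(h)\}]^{1/2}\le e^{2c}\big(\sqrt{r_\mu}+2\sqrt\ell\big).
\]
\end{lemma}

The lemma is a multiplicative form of the argument of Dwork et al.\ \cite{DFHPRR15} for pure differential privacy, and we do not claim it as new.

\subsection{Certificates}

A \emph{certificate} computes from $\bX$ and an independent random seed a pair $(P,U)\in\cP(\cH)\times[0,\infty]$, such that $\Pr\{L(P)>U\}\le\delta$ for every $\mu$. A single hypothesis corresponds to a point mass $P$. The \emph{value} of the certificate is
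\[
\val(\mu)=\E[\max\{U,L(P)\}],
\]
where the maximum keeps it from profiting from its own failures. Its \emph{excess} over $Q$ is $\val(\mu)-r_\mu$.

For $\bz\in\cX^k$ let $\Lambda(P,\bz)$ be the law of the loss vector $(h(z_1),\dots,h(z_k))$ when $h\sim P$. A \emph{PAC-Bayes bound} is a function $B:\cP([0,1]^k)\times[0,\infty]\to[0,\infty]$, nondecreasing in its second argument, such that for every data space, loss class, distribution $\mu$ and prior $R$
\begin{equation}\label{eq:pb}
\Pr_{\bZ\sim\mu^k}\Big\{\forall P:\ L(P)\le B\big(\Lambda(P,\bZ),KL(P,R)\big)\Big\}\ge1-\delta .
\end{equation}
This covers the bounds of McAllester, Seeger and Catoni \cite{McA99,See02,Cat07}, and those involving empirical variances \cite{TS13}. It also covers test-set bounds: let $B(\Lambda,0)$ be an upper confidence bound applied to the mean vector of $\Lambda$, and set $B=\infty$ otherwise.

A \emph{split certificate} fixes $k\in[n]$ and writes $\bX=(\bY,\bZ)$ with $\bZ\in\cX^k$. It chooses a prior $R$ and a PAC-Bayes bound $B$ from $\bY$ and the seed, chooses $P$ from the \emph{entire} sample and the seed, and reports
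\[
U=B\big(\Lambda(P,\bZ),KL(P,R)\big).
\]
If $P=R$ is a point mass we speak of a \emph{test-set certificate}. The quantities to be determined are
\[
\Eall=\sup_Q\ \inf_{\text{certificates}}\ \sup_{\mu:\,r_\mu\le r}\big(\val(\mu)-r_\mu\big)
\]
and $\Esplit$, for which the infimum is restricted to split certificates. The outer supremum runs over all $\cX$, $\cH$ and all $Q$ with differences bounded by $c$. Clearly $\Eall\le\Esplit$.

\section{Main results}\label{sec:main}

The lower bounds for splitting all come from one example. Among many hypotheses one is better than the others, and its name is written into the sample in a code which $n-k_0$ points do not reveal, but which $n$ points reveal robustly. A certificate which holds out at most $k_0$ points has a small test set. One which holds out more has to pay for the name in its KL-term. The code is Shamir's secret sharing scheme \cite{Sha79}, whose error-correcting property was observed in \cite{MS81}. Codes and parities have served to construct hard distributions in related contexts \cite{Eld16,GNSW24}.

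Fix $p\in[0,1/4]$ and $s\in[\ell,1]$ with $ns\ge40$, and set
\[
\gamma=\gamma(p,s),\qquad k_0=\Big\lceil\frac{\ln(1/\delta)}{s}\Big\rceil,\qquad N=\big\lceil64e^{ns/8}\big\rceil,\qquad M=N^2 .
\]
Then $k_0\le n$ and $k_0s\le2\ln(1/\delta)$. Let $\mathbb F$ be a field of prime order larger than $\max\{M,2n^2e^{ns/2}\}$ and regard $[M]$ as a subset of $\mathbb F$. A data point is
\[
x=(b_0,b_1,\dots,b_M,u,v)\in\cX=\{0,1\}^{M+1}\times(\mathbb F\setminus\{0\})\times\mathbb F,
\]
and $\cH$ consists of the functions $h_j(x)=\max\{b_0,b_j\}$ for $j\in[M]$.

Let $\mathcal F$ be the set of polynomials $f$ over $\mathbb F$ of degree at most $n-k_0$ with $f(0)\in[M]$, and write $J=f(0)$. Under the distribution $\mu_f$ the variables $b_0,\dots,b_M,u$ are independent. The bits $b_0$ and $b_J$ have mean $p$, the other bits have mean $p+\gamma$, $u$ is uniform, and $v=f(u)$. Thus
\[
L(h_J)=r_0:=1-(1-p)^2,\qquad L(h_j)=r_1:=r_0+(1-p)\gamma\quad\text{for }j\ne J .
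\]

\begin{proposition}\label{prop:main}
For every split certificate there is $f\in\mathcal F$ such that, for $\bX\sim\mu_f^n$,
\[
\Pr\Big\{U\ge\frac{r_0+r_1}{2}\Big\}\ge\frac12 .
\]
\end{proposition}

\begin{proof}
It suffices to prove the inequality when $f$ is drawn uniformly from $\mathcal F$.

\emph{Case 1: $k\le k_0$.} Condition on $f$, $\bY$ and the seed, which fixes $R$ and $B$. Let $\mu'$ arise from $\mu_f$ by raising the mean of $b_0$ to $p+\gamma$. Under $\mu'$ every hypothesis has risk at least $r_1$, so by \eqref{eq:pb} the event $U<r_1$ would have probability at most $\delta$ if $\bZ$ were drawn from $\mu'$. By \eqref{eq:cs} and \eqref{eq:bit} its actual probability is at most $(\delta e^{k_0s/8})^{1/2}\le\delta^{3/8}<1/2$.

\emph{Case 2: $k>k_0$.} We first show that the prior misses $h_J$. Whatever $J$ is, the values of $f$ at up to $n-k_0$ distinct nonzero points are independent and uniform. So the pairs $(u,v)$ contained in $\bY$ are jointly independent of $J$. If $b_J$ had mean $p+\gamma$, all of $\bY$ would be independent of $J$. The event $R(h_J)>1/(4N)$ would then have probability at most $4N/M=4/N$, because at most $4N$ hypotheses can have such a weight. By \eqref{eq:cs} and \eqref{eq:bit}
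\begin{equation}\label{eq:miss}
\Pr\Big\{R(h_J)>\frac1{4N}\Big\}\le\Big(\frac{4e^{ns/8}}{N}\Big)^{1/2}\le\frac14 .
\end{equation}

Now condition on values of $f$, $\bY$ and the seed for which $R(h_J)\le1/(4N)$. We show that $B$ cannot tell $h_J$ from a hypothesis which has merely been lucky. Consider an auxiliary problem whose data are independent bits $b_0$, $(b_j)_{j\in[M]\setminus\{J\}}$ and $b'_1,\dots,b'_N$, where $b_0$ has mean $p$ and all others have mean $p+\gamma$. Its hypotheses are the $h_j$ with $j\ne J$ and $h_i'=\max\{b_0,b_i'\}$ for $i\in[N]$. All of them have risk $r_1$. Its prior is
\[
R'(h_j)=\frac{R(h_j)}2,\qquad R'(h_i')=\frac{1+R(h_J)}{2N}\ge2R(h_J).
\]

From $\bZ$ we build a sample $\bZ'$ for this problem. Choose $I\in[N]$ uniformly, use the $k$ observed values of $b_J$ as the values of $b_I'$, keep the other bits of $\bZ$, and draw the remaining $b_i'$ afresh. With respect to a genuine auxiliary sample, $\bZ'$ has the density $N^{-1}\sum_i\Gamma_i$, where $\Gamma_i$ is the likelihood ratio of the means $p$ and $p+\gamma$ for the $k$ values of $b_i'$. For a genuine sample the $\Gamma_i$ are independent, so by \eqref{eq:bit} this density has variance at most $e^{ns/8}/N\le1/64$. It follows from \eqref{eq:cs} and \eqref{eq:pb} that, with probability at least $1-\delta-1/8$,
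\begin{equation}\label{eq:aux}
B\big(\Lambda(P',\bZ'),KL(P',R')\big)\ge r_1\quad\text{for all }P'.
\end{equation}

Let $P'$ be $P$ with the mass of $h_J$ moved to $h_I'$. Then $\Lambda(P',\bZ')=\Lambda(P,\bZ)$ and
\[
KL(P',R')\le KL(P,R)+\big(1-2P(h_J)\big)\ln2 .
\]
If $P(h_J)\ge1/2$, then \eqref{eq:aux} and the monotonicity of $B$ give $U\ge r_1$. If $P(h_J)<1/2$, then $L(P)\ge(r_0+r_1)/2$, and $U\ge L(P)$ outside an event of probability at most $\delta$. Together with \eqref{eq:miss}, the exceptional events have total probability at most $1/4+1/8+2\delta\le1/2$.
\end{proof}

It remains to read the code with a stable algorithm. Let $C_j$ be the set of samples in which $u_1,\dots,u_n$ are distinct and $v_i=f(u_i)$ for all $i$, for some $f\in\mathcal F$ with $f(0)=j$. Let $d_j(\bx)$ be the least number of data points which must be replaced to move $\bx$ into $C_j$. Different members of $\mathcal F$ agree in at most $n-k_0$ points, so
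\begin{equation}\label{eq:dist}
d_j(\bx)+d_{j'}(\bx)\ge k_0\qquad\text{for all $\bx$ and }j\ne j'.
\end{equation}
We say that $Q$ \emph{decodes} if $Q_\bx\{h\ne h_j\}\le Me^{-ns}$ for all $j$ and all $\bx\in C_j$.

\begin{lemma}\label{lem:decode}
Suppose that $Q$ decodes.

(i) For every $f$, if $\bX\sim\mu_f^n$ and $h\sim Q_\bX$, then $\Pr\{h\ne h_J\}\le e^{-ns/2}$.

(ii) If $p=r/4$, then for every split certificate there is $\mu$ with $r_\mu\le r$ and $\val(\mu)-r_\mu\ge(\sqrt{rs}+s)/144$.
\end{lemma}

\begin{proof}
(i) We have $\bX\in C_J$ unless two of the $u_i$ coincide, which by the choice of $\mathbb F$ has probability at most $e^{-ns/2}/2$. Also $Me^{-ns}\le65^2e^{-3ns/4}\le e^{-ns/2}/2$, since $ns\ge40$.

(ii) Take $\mu=\mu_f$ from Proposition \ref{prop:main}. We have $r_0\le r/2$, and $r\ge1/n$ implies $\gamma\le nsr/8$. So (i) gives $r_\mu\le r_0+\gamma e^{-ns/2}\le r$. Since $L(P)\ge r_0$ always, the proposition gives $\val(\mu)\ge r_0+(1-p)\gamma/4$. The excess is therefore at least $(3/16-e^{-20})\gamma\ge\gamma/6$.
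\end{proof}

\subsection{Unrestricted certificates}

We first establish the benchmark against which splitting is measured.

\begin{theorem}\label{thm:all}
$\Eall\asymp cr+\sqrt{r\ell}+\ell$. The lower bound holds even if $Q$ is restricted to Gibbs algorithms, $H=-cn\hat L$, with a uniform prior on a finite class of $\{0,1\}$-valued losses.
\end{theorem}

The difficult part is the term $cr$, which is supplied by the next lemma.

\begin{lemma}\label{lem:gibbslower}
(Proof in Section \ref{app:gibbs}) There is a Gibbs algorithm as in Theorem \ref{thm:all} such that for every certificate there is $\mu$ with $r_\mu\le r$ and $\val(\mu)-r_\mu\gtrsim cr$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:all}]
The upper bound follows by squaring the inequality in Lemma \ref{lem:tail} (iii). For the lower bound let $\cX=\{0,1\}$ and let $h(x)=x$ be the only hypothesis. Let $\mu$ have mean $p=r/4$ and set $\gamma=\gamma(p,\ell)$. A certificate must also be valid for the mean $p+\gamma$, so by \eqref{eq:cs} and \eqref{eq:bit}
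\[
\Pr\{U<p+\gamma\}\le(\delta e^{n\ell/8})^{1/2}=\delta^{7/16}\le1/2 .
\]
The excess is thus at least $\gamma/2\ge(\sqrt{r\ell}+\ell)/48$. Take the worse of this example and the one in Lemma \ref{lem:gibbslower}.
\end{proof}

For $r=1$ the theorem gives $c+\sqrt\ell$, the order of the first bound in \eqref{eq:source}. It also shows that the second bound is optimal for every $r$ when $c^2\le\ell$.

\subsection{Split certificates}

\begin{theorem}\label{thm:split}
With $s=\max\{\ell,\sqrt{c\ell}\}$ we have
\[
\Esplit\asymp cr+\sqrt{rs}+s .
\]
Moreover, for every $Q$ with differences bounded by $c$ there is a test-set certificate with $\val(\mu)\le e^{4c}(\sqrt{r_\mu}+7\sqrt s)^2$ for all $\mu$.
\end{theorem}

For the upper bound one cannot just run $Q$ with dummy points in place of the held-out data, because replacing many more than $1/c$ points may change its output completely. But the distribution obtained in this way is a good prior for a second round of training on the same points.

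\begin{lemma}\label{lem:holdout}
Let $1\le k\le n/2$, $\alpha\ge1$ and $a,K>0$. Let $\by\mapsto R_\by$ be an algorithm on $n-k$ points with $\E_\bY\E_{h\sim R_\bY}[\exp(aG_\alpha(h,\bY)^2)]\le e$ for every $\mu$. Then there is a test-set certificate such that, for every $\mu$ and every algorithm $P'$ on $n$ points with $KL(P'_{(\by,\bz)},R_\by)\le K$ for all $(\by,\bz)$,
\[
\sqrt{\val(\mu)}\le\alpha\sqrt{\E[\hat L(P'_\bX,\bY)]}+\alpha\sqrt{\frac{K+1}a}+2\sqrt{\frac{\ln(1/\delta)}k}.
\]
\end{lemma}

\begin{proof}
Let $P_\by$ minimize $\hat L(P,\by)$ subject to $KL(P,R_\by)\le K$. One can take an exponential tilt of $R_\by$, or else $R_\by$ conditioned on the set where $\hat L(\cdot,\by)$ equals its essential infimum. Draw $g\sim P_\bY$. By the Donsker-Varadhan and Jensen inequalities
\[
a\,\E[G_\alpha(g,\bY)^2]\le K+\ln\E_\bY\E_{h\sim R_\bY}\big[e^{aG_\alpha(h,\bY)^2}\big]\le K+1 .
\]
We have $\sqrt{L(g)}\le\alpha\sqrt{\hat L(g,\bY)}+\alpha G_\alpha(g,\bY)$ and $\hat L(P_\bY,\bY)\le\hat L(P'_\bX,\bY)$. So Minkowski's inequality bounds $\E[L(g)]^{1/2}$ by the first two terms of the claim. Now certify $g$ on $\bZ$ by Lemma \ref{lem:tail} (iii), with $c=0$ and sample size $k$. Another use of Minkowski's inequality gives
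\begin{equation}\label{eq:test}
\sqrt{\val(\mu)}\le\E[L(g)]^{1/2}+2\sqrt{\ln(1/\delta)/k},
\end{equation}
which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:split}]
For the upper bound let $k=\lfloor n\ell/(2s)\rfloor$. Then $1\le k\le n/2$, $\ln(1/\delta)/k\le4s$ and $2ck\le ns$. Fix $x_0\in\cX$ and let $R_\by=Q_{(\by,x_0,\dots,x_0)}$. This algorithm has differences bounded by $c$, so by Lemma \ref{lem:tail} (ii) it satisfies the assumption of Lemma \ref{lem:holdout} with $\alpha=e^c$ and $a=n/4$. Since $dQ_{(\by,\bz)}/dR_\by\le e^{2ck}$, we can take $P'=Q$ and $K=2ck$. By Lemma \ref{lem:tail} (i) $\E[\hat L(Q_\bX,\bY)]\le e^{2c}r_\mu$, and therefore
\[
\sqrt{\val(\mu)}\le e^{2c}\sqrt{r_\mu}+e^c\sqrt{8s}+4\sqrt s\le e^{2c}\big(\sqrt{r_\mu}+7\sqrt s\big).
\]

For the lower bound, Theorem \ref{thm:all} already gives the term $cr$, and it gives everything if $s=\ell$ or $ns<40$. Otherwise $s=\sqrt{c\ell}$, and we use the example with counting measure $\pi$ and
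\begin{equation}\label{eq:ham}
H(h_j,\bx)=-c\,d_j(\bx),
\end{equation}
an instance of the inverse sensitivity mechanism (see \cite{AD20}). Its differences are bounded by $c$. If $\bx\in C_j$, then $H(h_j,\bx)=0$, while \eqref{eq:dist} gives $H(h_{j'},\bx)\le-ck_0\le-ns$ for $j'\ne j$. So $Q$ decodes, and Lemma \ref{lem:decode} (ii) applies.
\end{proof}

For $r=1$ we obtain $\Esplit\asymp c+\sqrt\ell+(c\ell)^{1/4}$. So the first bound in \eqref{eq:source} beats splitting by an unbounded factor exactly in the range $\ell\ll c\ll\ell^{1/3}$. The gain is largest at $c=\sqrt\ell$, where the rates are $\ell^{1/2}$ and $\ell^{3/8}$. For small risks the gap appears in the certified number itself.

\begin{corollary}\label{cor:sep}
Let $c\ge\ell$ and $n\sqrt{c\ell}\ge40$. There are a finite class of $\{0,1\}$-valued losses, an algorithm $Q$ with differences bounded by $c$ and a finite family of distributions with the following properties.

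(i) For every member of the family, with probability at least $1-e^{-n\sqrt{c\ell}/2}$, the draw $h\sim Q_\bX$ has $\hat L(h,\bX)=0$ and Lemma \ref{lem:tail} certifies it with $U=e^{2c}\ell$.

(ii) Every split certificate has $U\ge\sqrt{c\ell}/32$ with probability at least $1/2$ for some member of the family.
\end{corollary}

\begin{proof}
Use \eqref{eq:ham} with $s=\sqrt{c\ell}$ and $p=0$, so that $r_0=0$ and $r_1=s/16$. Apply Lemma \ref{lem:decode} (i) and Proposition \ref{prop:main}.
\end{proof}

For $c=1$ and fixed $\delta$ this is the gap between $1/n$ and $1/\sqrt n$. For $c=\sqrt\ell$ the second bound in \eqref{eq:source}, as it stands, certifies $O(\ell)$, where splitting cannot go below order $\ell^{3/4}$.

\section{Applications}\label{sec:appl}

\subsection{The Gibbs algorithm}

Let $dQ_{\beta,\bx}\propto e^{-\beta\hat L(h,\bx)}d\pi$, which on $n$ points has differences bounded by $c=\beta/n$. By Theorem \ref{thm:all} no refinement of the bound $\beta/n+\sqrt{\ell/2}$ of \cite{Mau24} can lower its worst-case order, however it depends on the sample, the prior and the hypothesis drawn.

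The Hamiltonian \eqref{eq:ham} couples all data points, whereas that of the Gibbs algorithm is a sum over them. In the latter case half of the sample can be given up at almost no cost, if the temperature is lowered. The proof uses Catoni's localized priors \cite{Cat07} and the symmetrized divergence, as in \cite{ABTRW21}.

\begin{theorem}\label{thm:gibbs}
Let $c=\beta/n\le1/64$ and let $\bY$ consist of the first $\lceil n/2\rceil$ points. Then for every $\mu$
\[
\E[L(Q_{4\beta,\bY})]\le(1+68c)\,\E[L(Q_{\beta,\bX})].
\]
A draw from $Q_{4\beta,\bY}$, tested on the remaining points, has excess $\lesssim cr_\mu+\sqrt{r_\mu\ell}+\ell$ over $Q_\beta$.
\end{theorem}

\begin{proof}
If $\ln(dP/dP')$ equals a bounded function $\phi$ up to a constant, then
\begin{equation}\label{eq:sym}
KL(P,P')+KL(P',P)=\E_P[\phi]-\E_{P'}[\phi].
\end{equation}
Let $d\nu_\beta\propto e^{-\beta L}d\pi$. Apply \eqref{eq:sym} to $Q_{\beta,\bX}$ and $\nu_\beta$, with $\phi=\beta(L-\hat L)$, and take expectations. By Lemma \ref{lem:tail} (i) we get $\E[KL(Q_{\beta,\bX},\nu_\beta)]\le2c\beta r_\mu$. Since $\nu_{2\beta}$ minimizes $P\mapsto\beta L(P)+KL(P,\nu_\beta)$, it follows that $L(\nu_{2\beta})\le(1+2c)r_\mu$.

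Next apply \eqref{eq:sym} to $P_\bY=Q_{4\beta,\bY}$ and $\nu_{2\beta}$, with $\phi=2\beta(L-2\hat L(\cdot,\bY))$. The left-hand side is nonnegative, so in expectation
\[
2\E[\hat L(P_\bY,\bY)]-\E[L(P_\bY)]\le L(\nu_{2\beta}).
\]
The algorithm $\by\mapsto P_\by$ has differences bounded by $8c$, whence $\E[\hat L(P_\bY,\bY)]\ge(1-16c)\E[L(P_\bY)]$. Thus $(1-32c)\E[L(P_\bY)]\le(1+2c)r_\mu$, which gives the first claim. The second follows from \eqref{eq:test} with $k=\lfloor n/2\rfloor\ge n/3$.
\end{proof}

In this range the merit of an in-sample bound for the Gibbs algorithm therefore lies in its constants, and in the fact that it certifies the algorithm which was actually run.

\subsection{Randomization of stable algorithms}

Let $\cH$ be parametrized by $\mathbb R^d$ and $Q_\bx=\mathcal N(A(\bx),\sigma^2I)$, where replacing one data point moves $A(\bx)$ by at most $\epsilon\sigma$ in Euclidean norm. Theorem 4.1 of \cite{Mau24}, which strengthens \cite{RPSSS18}, treats the case $12n\epsilon^2\le1$. Define $\Eall^{\mathcal N}$ and $\Esplit^{\mathcal N}$ as before, but with the outer supremum over these algorithms, in all dimensions.

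\begin{theorem}\label{thm:gauss}
(Proof in Section \ref{app:gauss}) Let $0<12n\epsilon^2\le1$ and $s=\max\{\ell,(n\epsilon^2\ell^2/16)^{1/3}\}$. Then
\[
\Eall^{\mathcal N}\asymp\sqrt{r\ell}+\ell\qquad\text{and}\qquad\Esplit^{\mathcal N}\asymp\sqrt{rs}+s .
\]
\end{theorem}

The first rate is attained by Maurer's bound. At the lowest noise level his theorem permits we have $s\asymp\ell^{2/3}$. For fixed $\delta$, splitting then turns the rate $n^{-1/2}$ into $n^{-1/3}$ when $r=1$, and the rate $n^{-1}$ into $n^{-2/3}$ when $r=1/n$.

\subsection{PAC-Bayes bounds with data-dependent priors}

In \cite{Mau24} the measure $Q_\bX$ is also used as a PAC-Bayes prior. By the examples above such a prior can be polynomially better than any prior obtained by splitting, even if the posterior is the prior itself. The next result limits what can be gained in addition by moving the posterior.

\begin{proposition}
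Let $Q$ have differences bounded by $c$, let $s=\max\{\ell,\sqrt{c\ell}\}$ and $K\ge0$. There is a test-set certificate such that, for every $\mu$ and every algorithm $P'$ with $KL(P'_\bx,Q_\bx)\le K$ for all $\bx$,
\[
\val(\mu)\le e^{2c}\Big(\sqrt{\E[\hat L(P'_\bX,\bX)]}+2\sqrt{K/n}+7\sqrt s\Big)^2 .
\]
\end{proposition}

\begin{proof}
Let the seed choose a uniformly random permutation of the $n$ arguments of $Q$, and apply the same permutation to $P'$. For each permutation define $k$ and $R_\by$ as in the proof of Theorem \ref{thm:split}. Then $KL(P'_{(\by,\bz)},R_\by)\le K+2ck$, so Lemma \ref{lem:holdout} gives the claim with $\E[\hat L(P'_\bX,\bY)]$ in place of $\E[\hat L(P'_\bX,\bX)]$. The average of the former over the permutations equals the latter, and the bound is concave in this quantity.
\end{proof}

\section{Conclusion and future directions}

We have determined the optimal order of certificates which compete with Hamiltonian algorithms, with and without sample splitting. In-sample bounds reach rates which splitting cannot, but for the Gibbs algorithm with $\beta\le n/64$ the two orders agree.

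The separating example is artificial and is built for one sample size, at which the learning curve drops abruptly. It would be interesting to know whether natural problems with a sharp recovery threshold show the same gap. Our lower bound concerns a single split, fixed in advance, and the KL-divergence. Other divergences and recursive splitting schemes are not covered by the statement.

Finally, Theorem \ref{thm:gibbs} treats Hamiltonians without interactions between data points, while \eqref{eq:ham} has interactions of unrestricted order. We do not know which order is needed for a polynomial gap.

\appendix

\section{Remaining proofs of Sections 2 and \ref{sec:main}}

\subsection{Proof of Lemma \ref{lem:tail}}\label{app:tail}

Let $q(h,\bx)$ be the density of $Q_\bx$. Given $h$ and all data points except $X_i$, the density of $X_i$ with respect to $\mu$ is proportional to $q$ as a function of the $i$-th data point. It therefore lies in $[e^{-2c},e^{2c}]$, which gives (i).

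It also gives $\E[h(X_i)\mid h,X_1,\dots,X_{i-1}]\ge a:=e^{-2c}L(h)$. For $\lambda>0$ and $y\in[0,1]$ we have $e^{-\lambda y}\le1-(1-e^{-\lambda})y$, so by successive conditioning
\[
\E\big[e^{-\lambda n\hat L(h,\bX)}\mid h\big]\le e^{-na(1-e^{-\lambda})}.
\]
The event in (ii) is impossible unless $a>t/n$. In that case it reads $\hat L<a'$, with $a'=(\sqrt a-\sqrt{t/n})^2$. Choose $e^\lambda=\sqrt{a/a'}$, so that $\lambda a'\le\sqrt{aa'}-a'$. Markov's inequality bounds the conditional probability of the event by
\[
\exp\big(n(\lambda a'-a+\sqrt{aa'})\big)\le\exp\big(-n(\sqrt a-\sqrt{a'})^2\big)=e^{-t}.
\]

Taking $t=\ln(1/\delta)$ gives the first claim of (iii). For the second observe that
\[
\sqrt{\max\{U,L(h)\}}\le e^c\Big(\sqrt{\hat L(h,\bX)}+\sqrt\ell+G_{e^c}(h,\bX)\Big).
\]
Now apply Minkowski's inequality, with $\E[\hat L]\le e^{2c}r_\mu$ from (i) and $\E[G_{e^c}^2]\le1/n\le\ell$ from (ii). \qed

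\subsection{Proof of Lemma \ref{lem:gibbslower}}\label{app:gibbs}

We mix good and bad hypotheses in such proportions that the smallest empirical risks of the two kinds are comparable. The Gibbs algorithm then draws a good one with constant probability, but the sample often fails to prove that any good one exists. This is a sparse mixture at its detection boundary, and the truncated second moment used below is a standard tool for such mixtures \cite{Ing97,DJ04}.

\emph{Construction.} Let $T=20000$, $t=c/T$ and $a=r/4$. For $\alpha\in[0,3]$ define $a_\alpha$ by
\[
\frac{a_\alpha}{1-a_\alpha}=e^{\alpha t}\frac a{1-a}.
\]
Then $a\le a_\alpha\le r/2$ and $da_\alpha/d\alpha=ta_\alpha(1-a_\alpha)\ge ta/2$. So $D:=a_3-a_1\ge cr/(4T)$.

Let $S$ be binomial with parameters $n$ and $a$, and choose $s_0\in\mathbb R$ to maximize $\Pr\{s_0\le S<s_0+1/t\}$. Let $\xi$ be the law of $t(S-s_0)$ divided by this maximum. Then $\xi[0,1)=1$ and $\xi[w,w+1)\le1$ for all $w$. Summing geometric series gives, for $\alpha\ge1$ and $y\in\mathbb R$,
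\begin{equation}\label{eq:geo}
\int_{w\ge y}e^{-\alpha w}d\xi\le2e^{-\alpha y},\qquad\int_{w<y}e^{\alpha w}d\xi\le2e^{\alpha y}.
\end{equation}
Put $m_\alpha=\int e^{\alpha w}d\xi\ge1$. If the parameter $a$ of $S$ is replaced by $a_\alpha$, then $t(S-s_0)$ has the law $e^{\alpha w}d\xi/m_\alpha$. By \eqref{eq:geo} $m_1\le m_3+2\le3m_3$. Define
\[
M=\lceil16m_3\rceil,\qquad\kappa=M/m_3\in[16,17],\qquad\eta=m_1/M\le3/16 .
\]

Let $\cX=\{0,1\}^M$ and let $h_j$ be the $j$-th coordinate. We choose $\mu$ at random. Each $j$ is independently declared \emph{good} with probability $\eta$. Under $\mu$ the coordinates are independent, with mean $a_1$ for good $j$ and $a_3$ otherwise, so $r_\mu\le r$ always. Below, $\Pr$ and $\E$ include the choice of $\mu$.

Set $W_j=t(n\hat L(h_j,\bX)-s_0)$ and $W_*=\min_jW_j$. The Gibbs algorithm draws $j$ with probability proportional to $e^{-TW_j}$, and we write $\langle\cdot\rangle$ for this average. The expected number of good $j$ with $W_j\in dw$ is $e^wd\xi$, and for the other $j$ it is $(1-\eta)\kappa e^{3w}d\xi$. Given $\bX$, the index $j$ is therefore good with probability $\rho(W_j)$, where
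\[
\rho(w)=\frac1{1+(1-\eta)\kappa e^{2w}}.
\]
This function is decreasing and $1/2$-Lipschitz, with $\rho(1)\ge1/127$. The $W_j$ are independent and each lies in $[0,1)$ with probability at least $13/M$, so $\Pr\{W_*\ge1\}\le e^{-13}$.

Fix a certificate and let $F=\{U<a_3\}$. Given $\bX$ and the seed, the conditional expectation of $L(P)$ is at least $a_3-D\rho(W_*)$. Hence the average value of the certificate is at least $a_3-D\,\E[1_F\rho(W_*)]$, whereas the average of $r_\mu$ is $a_3-D\,\E\langle\rho(W)\rangle$. The average excess is thus at least
\begin{equation}\label{eq:two}
D\Big(\E\big[1_{F^c}\,\rho(W_*)\big]-\E\big[\rho(W_*)-\langle\rho(W)\rangle\big]\Big).
\end{equation}

\emph{The first term.} Let $\Pr_0$ and $\E_0$ refer to the distribution without good indices. There every $P$ has risk $a_3$, so $\Pr_0(F)\le\delta$. By \eqref{eq:geo}, the probability that some good $j$ has $W_j<-\ln8$ is at most $1/4$. Restricted to the complementary event, the law of $\bX$ has with respect to $\Pr_0$ the density
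\[
\prod_{j=1}^M\big(1-\eta+\phi(W_j)\big),\qquad\phi(w)=\kappa^{-1}e^{-2w}\,1\{w\ge-\ln8\}.
\]
Here $\E_0[\phi(W_j)]\le\eta$, and \eqref{eq:geo} gives $\E_0[\phi(W_j)^2]\le16/(\kappa^2m_3)\le1/M$. Each factor therefore has second moment at most $1+1/M$, and the product has second moment at most $e$. By the Cauchy-Schwarz inequality $\Pr(F)\le1/4+\sqrt{e\delta}<0.663$. It follows that $\Pr(F^c\cap\{W_*<1\})\ge1/3$, so the first expectation in \eqref{eq:two} is at least $1/381$.

\emph{The second term.} Let $\Sigma=\sum_je^{-4W_j}$. By Jensen's inequality, and since $\sum_je^{-T(W_j-W_*)}\ge1$,
\[
(T-4)\langle W-W_*\rangle\le\ln\big\langle e^{(T-4)(W-W_*)}\big\rangle\le4W_*+\ln\Sigma .
\]
For $y\ge0$ we obtain from \eqref{eq:geo}
\[
\Pr\{W_*<-y\}\le36e^{-y},\qquad\E\Big[\sum_{j:\,W_j\ge-y}e^{-4W_j}\Big]\le36e^{3y}.
\]
So $\Pr\{\Sigma>e^{4y}\}\le72e^{-y}$ and $\E[(\ln\Sigma)_+]\le4(1+\ln72)\le22$. On the event $W_*<1$ we use the Lipschitz property of $\rho$, and on its complement $\rho\le1$. This bounds the second expectation in \eqref{eq:two} by $13/(T-4)+e^{-13}<1/1000$.

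Altogether the average excess is at least $D/1000\gtrsim cr$, and so is the excess for some $\mu$. \qed

\section{Remaining proofs for Section \ref{sec:appl}}

\subsection{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

\emph{Upper bounds.} We use Theorem 4.1 (iv) of \cite{Mau24}. For a Gaussian randomization on $m$ points with $12m\epsilon^2\le1$, and for $t>0$, it states that with probability at least $1-e^{-t}$ in the sample and the draw of $h$
\[
L(h)-\hat L\le2\sqrt{v(h)\theta}+\theta,\qquad\theta=\frac{3\mathcal V/\sigma^2+t}m .
\]
Here $v(h)\le L(h)$ is the variance of $h$, and $\mathcal V=\E\|A-\E A\|^2\le m\epsilon^2\sigma^2$. Solving for $\sqrt{L(h)}$ gives $G_1\le(1+\sqrt2)\sqrt\theta$. Hence
\begin{equation}\label{eq:gtail}
\Pr\{mG_1^2>6(t+1/4)\}\le e^{-t}\qquad\text{and}\qquad\E\big[e^{mG_1^2/12}\big]\le2e^{1/8}\le e .
\end{equation}

If $q$ and $q'$ are the densities of $Q$ on two samples which differ in one entry, then $\|\sqrt q-\sqrt{q'}\|_2^2\le2-2e^{-\epsilon^2/8}\le\epsilon^2/4$. So for every $\phi:\cH\to[0,1]$ we have $(\int\phi q)^{1/2}\le(\int\phi q')^{1/2}+\epsilon/2$. Apply this with $\phi(h)=h(X_i)$ to $\bX$ and the sample in which $X_i$ is replaced by an independent copy. Minkowski's inequality gives, for $h\sim Q_\bX$,
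\begin{equation}\label{eq:hell}
\E[h(X_i)]^{1/2}\le\sqrt{r_\mu}+\epsilon/2\le\sqrt{r_\mu}+\sqrt\ell .
\end{equation}

By \eqref{eq:gtail} with $m=n$, the number $U=(\sqrt{\hat L(h,\bX)}+3\sqrt\ell)^2$ certifies $h\sim Q_\bX$, and $\E[G_1^2]\le12/n$. As in the proof of Lemma \ref{lem:tail} (iii) we obtain $\sqrt{\val(\mu)}\le\sqrt{r_\mu}+O(\sqrt\ell)$, which is the upper bound on $\Eall^{\mathcal N}$.

For $\Esplit^{\mathcal N}$ let $k=\lfloor n\ell/(2s)\rfloor$ and $R_\by=Q_{(\by,x_0,\dots,x_0)}$. As before $1\le k\le n/2$ and $\ln(1/\delta)/k\le4s$, and now
\[
KL(Q_{(\by,\bz)},R_\by)\le\frac{\epsilon^2k^2}2\le\frac{\epsilon^2n^2\ell^2}{8s^2}\le2ns .
\]
By \eqref{eq:gtail} with $m=n-k$, Lemma \ref{lem:holdout} applies with $\alpha=1$, $a=n/24$, $K=2ns$ and $P'=Q$. Together with \eqref{eq:hell} it gives $\sqrt{\val(\mu)}\le\sqrt{r_\mu}+O(\sqrt s)$.

\emph{Lower bounds.} Let $A=0$ and let every parameter represent the same function. The example with one hypothesis in the proof of Theorem \ref{thm:all} then gives $\Esplit^{\mathcal N}\ge\Eall^{\mathcal N}\gtrsim\sqrt{r\ell}+\ell$. We may therefore assume that $s=(n\epsilon^2\ell^2/16)^{1/3}>\ell$ and $ns\ge40$.

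Take the example of Section \ref{sec:main} with $p=r/4$. Let $w\in\mathbb R^M$ represent $h_j$, where $j$ is the first index at which $w$ is maximal. Set $\sigma=1$ and
\[
A_j(\bx)=\epsilon\big(k_0/2-d_j(\bx)\big)_+,\qquad j\in[M].
\]
By \eqref{eq:dist} at most one coordinate of $A(\bx)$ is nonzero. Let $\bx$ and $\bx'$ differ in one entry. If $A(\bx)$ and $A(\bx')$ vanish outside one common coordinate, their distance is at most $\epsilon$. Otherwise they are supported on coordinates $j\ne j'$, and their distance is at most $\epsilon(k_0-d_j(\bx)-d_{j'}(\bx'))\le\epsilon$, again by \eqref{eq:dist}. So $A$ has the required stability.

For $\bx\in C_j$ we have $A_j(\bx)=\epsilon k_0/2$. Each $j'\ne j$ therefore has $w_{j'}\ge w_j$ with probability at most $e^{-\epsilon^2k_0^2/16}\le e^{-ns}$, and $Q$ decodes.

Finally, push the prior and posterior of any split certificate forward from $\mathbb R^M$ to $\{h_1,\dots,h_M\}$. This leaves $L(P)$ and $\Lambda(P,\bZ)$ unchanged. It cannot increase the KL-divergence, so it cannot increase $U$. Lemma \ref{lem:decode} (ii) now completes the proof. \qed

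\section{Table of notation}

\begin{center}
\begin{tabular}{l|l}
\hline
$\ell$ & $\ln(1/\delta)/n$\\ \hline
$c$ & bound on the differences of the Hamiltonian\\ \hline
$\epsilon$ & sensitivity of $A$ in units of $\sigma$\\ \hline
$r_\mu$, $r$ & expected risk of $Q$, and an upper bound for it\\ \hline
$(P,U)$ & posterior and risk bound returned by a certificate\\ \hline
$\val(\mu)$ & $\E[\max\{U,L(P)\}]$\\ \hline
$\bY$, $\bZ$ & the first $n-k$ and the last $k$ data points\\ \hline
$R$, $B$ & prior and PAC-Bayes bound of a split certificate\\ \hline
$\Lambda(P,\bz)$ & law of the loss vector on $\bz$ under $P$\\ \hline
$\Eall$, $\Esplit$ & optimal worst-case excess of all certificates, and of split certificates\\ \hline
$s$ & the quantity which replaces $\ell$ under splitting\\ \hline
$\gamma(p,s)$ & $\max\{\sqrt{ps}/4,\,s/16\}$\\ \hline
$G_\alpha$ & $(\sqrt L/\alpha-\sqrt{\hat L})_+$\\ \hline
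\end{tabular}
\end{center}

\end{document}
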